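\documentclass{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\ep}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[The mean-field limit with observed decisions]{The mean-field limit of a switching game with observed decisions: Gevrey order two is the threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a switching mean-field game describes a large finite crowd whose members book their switching instants one after another, each seeing the earlier bookings. The agents follow a prescribed path. They pay a uniformly convex cost of their sojourn times and a strongly monotone congestion cost depending on the time-integrated masses. Best replies to a fixed congestion are assumed to be interior, and strategies are pure. If the costs are of Gevrey order less than two and the final time imposes no constraint, then for large $n$ the $n$-agent game has a unique subgame-perfect equilibrium, at distance $O(1/n)$ from the unique mean-field equilibrium. Order two is the exact threshold. With one target, every such game has arbitrarily small perturbations of Gevrey order two, vanishing near the mean-field equilibrium, for which the congestion in \emph{every} sequence of subgame-perfect equilibria converges to a different value. An explicit integral determines, up to a borderline case, which values can be obtained. Still with one target, there is no limit for generic $C^\infty$ costs, and a final time slightly later than the last mean-field exit destroys the approximation even for quadratic costs.
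\end{abstract}

\maketitle

\section{Introduction}

In an optimal visiting problem, an agent must reach $N$ targets at the least cost. Bagagiolo and Marzufero \cite{BM} describe a crowd of such agents by a mean-field game on the network $\{0,1\}^N$, whose nodes record the visited targets. Their model has two time-variables: at a decision instant the agent selects a later switching instant, and it cannot revise that choice. They prove existence results for the equilibrium and discuss monotonicity as a way to uniqueness.

Here we study whether such an equilibrium approximates those of a finite crowd. In a continuum it does not matter whether the decision of one agent is seen by the others. In a finite crowd, an observed decision is a commitment to which later agents react, and the two time-variables lead to a game of perfect information. We consider the simplest version of this game. There are $n$ agents who enter one after another, follow a prescribed path, and publicly book their sojourn times $a$ on entering. Each pays $\ell(a)+a\cdot f(z)$, where the \emph{load} $z$ collects the time-integrated masses on the nodes. The function $\ell$ is uniformly convex, $f$ is strongly monotone, and best replies to a fixed load are interior. The mean-field equilibrium $z^*$ is then unique. By an equilibrium of the finite game we always mean a subgame-perfect equilibrium in pure strategies.

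The validity of the mean-field limit turns out to depend on the growth of the high derivatives of the costs. If $\ell$ and $f$ are of Gevrey order $\sigma<2$, then for large $n$ the equilibrium is unique and its load is $z^*+O(1/n)$ (Theorem \ref{thm:conv}). Now take any such game with one target and a point $z_0<z^*$, and for $z<z_0$ replace $f(z)$ by
\[
f(z)-\ep\exp\Big(-\frac{\gamma}{z_0-z}\Big).
\]
This perturbation is of Gevrey order two. For small $\ep$ it preserves the other hypotheses, and it changes nothing near $z^*$. We prove that, for small $\gamma>0$ and arbitrarily small $\ep>0$, the loads of all equilibria converge to $z_0$, provided that an explicit integral $S(z_0)$ is less than one (Theorem \ref{thm:main}). This holds on a whole interval to the left of $z^*$. Conversely, with one target and no Gevrey assumption, any limit $z\ne z^*$ satisfies $z<z^*$ and $S(z)\le1$ (Theorem \ref{thm:range}).

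Two further results for one target show that the failure is not exceptional. For generic $C^\infty$ costs, the loads of every sequence of equilibria accumulate at all the points where $S<1$ (Theorem \ref{thm:generic}). Moreover, even for costs of Gevrey order less than two, no sequence of equilibria approaches $z^*$ if the agents must leave by a final time which is slightly later than the last mean-field exit (Theorem \ref{thm:horizon}).

Let us explain where the number two comes from. An agent must anticipate the effect of its choice on the final load. Hence each step of the backward induction differentiates the result of the previous one, with a coefficient of order $n^{-2}$. The whole induction uses about $n$ derivatives of the costs. Up to that order, a function of Gevrey order $\sigma$ behaves like an analytic function with radius of convergence $n^{1-\sigma}$, while the $n$ steps consume a radius of about $n^{-1}$. When the radius does not suffice, an exponentially small perturbation can be multiplied by a fixed factor at each step, until the final load becomes a discontinuous function of the earlier bookings. To stay on the favourable side of a jump of size $\Delta$, an agent is willing to shorten its sojourn by about $\sqrt\Delta$, and this enlarges the jump faced by its predecessor. The jump then obeys an equation like $\dot\Delta=\sqrt\Delta$ and reaches order one.

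Mean-field games go back to \cite{HMC,LL}, and the network model of \cite{BM} originates from the tourist flows of \cite{BFMP}. Convergence of closed-loop equilibria is known in the presence of non-degenerate individual noise \cite{CDLL,Lacker}. In \cite{CJR} the noise may vanish slowly with $n$ under displacement monotonicity, and the difficulty of the noiseless closed-loop problem is pointed out. Without noise, convergence is known for distributed strategies \cite{FS} and for simultaneous congestion games \cite{CSSS}; see also \cite{FL} for two-period games. Non-convergent equilibria are constructed in \cite{CR,DGG} by means of retaliation in a long-run interaction. In our game each agent acts once, and the failure concerns all the equilibria. We are not aware of an earlier sharp regularity threshold for a mean-field limit of equilibria.

Some of our ingredients have precedents. Solving a sequential aggregative game through the inverse of its outcome map is the method of Hinnosaar \cite{H1}, who also showed that the choices of Stackelberg leaders can be very sensitive to small changes of the demand \cite{H2}. Our estimates on that recursion use shrinking complex domains, as in the Cauchy--Kowalewski theorem \cite{Nir}. The amplification of small terminal incentives by backward induction is familiar from finitely repeated games \cite{BK}, and in particular from the smooth case treated in \cite{CG}.

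\medskip
\noindent{\it Other readings of the results.} With one target, the agents may be job schedulers who reserve time on a shared machine whose tariff increases with the total demand. They may also be small firms with convex production costs which choose quantities in turn, $-f$ being the inverse demand. In the latter case $z^*$ is the competitive output, and our results say when a long Stackelberg hierarchy approaches it.

Section \ref{sec:model} contains the model and the hypotheses. In Section \ref{sec:gevrey} we solve the game for costs of Gevrey order less than two. In Section \ref{sec:range} we locate the possible limits with one target. In Section \ref{sec:modified} we study how a discontinuity forms and grows, and in Section \ref{sec:limit} we deduce the failure of the mean-field limit. Appendix \ref{app} gives an explicit example.

\section{The switching problem for a finite crowd}\label{sec:model}

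Fix a path $p_0=(0,\dots,0),p_1,\dots,p_N=(1,\dots,1)$ in $\{0,1\}^N$, along which one component changes at each switch. An agent entering $p_0$ at time $t_0$ books switching instants $t_1<\dots<t_N$. Its \emph{timetable} $a=(t_1-t_0,\dots,t_N-t_{N-1})$ must belong to a compact convex set $K\subset\,]0,\infty[^N$ with non-empty interior.

There are $n$ agents of mass $1/n$, and the $i$-th one enters at time $i/n$. Except in \S\ref{sec:horizon}, the final time $T$ is so large that every timetable is completed before $T$. If $\rho_p(t)$ is the mass on the node $p$ at time $t$, the \emph{load} is
\[
z=\Big(\int_0^T\rho_{p_0}(t)\,dt,\dots,\int_0^T\rho_{p_{N-1}}(t)\,dt\Big)=\frac1n\sum_{i=1}^na_i\in K.
\]
An agent with timetable $a$ pays
\[
J(a,z)=\ell(a)+a\cdot f(z).
\]
We assume that
\begin{itemize}
\item[$(i)$] $\ell$ is of class $C^2$ near $K$, and $D^2\ell$ is positive definite on $K$;
\item[$(ii)$] $f$ is of class $C^1$ near $K$, and $\xi\cdot Df(z)\xi>0$ for all $z\in K$ and $\xi\ne0$;
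\item[$(iii)$] for every $z\in K$, the minimizer $\alpha(z)$ of $J(\cdot,z)$ on $K$ is an interior point.
\end{itemize}
We set $H(z)=J(\alpha(z),z)$. Since $\nabla\ell(\alpha(z))+f(z)=0$, the map $\alpha$ is $C^1$, and the matrix $I-sD\alpha=(D^2\ell)^{-1}(D^2\ell+sDf)$ is invertible for every $s\in[0,1]$.

\begin{remark}
In the notation of \cite{BM}, an example is the switching cost
\[
C(p_{k-1},p_k,t,\tau,\rho)=\frac{c_k}{\tau-t}+(\tau-t)f_k(z),\qquad c_k>0.
\]
Congestion measured by time-integrated masses also appears in \cite[Appendix B]{BM}. Unlike that paper, we prescribe the path, stagger the entries, and use the set $K$ in place of conditions on the behaviour of $C$ in $\tau$. Moreover, the whole timetable is booked on entering, which makes no difference when $N=1$.
\end{remark}

\begin{definition}
A mean-field equilibrium is a load $z^*\in K$ such that $\alpha(z^*)=z^*$.
\end{definition}

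It exists by Brouwer's theorem. It is unique because it is a zero of the strongly monotone map $\nabla\ell+f$. Note that $(ii)$ gives the monotonicity condition of \cite{LL}.

\begin{definition}
A strategy of the $i$-th agent is a map from $K^{i-1}$ to $K$. An equilibrium is a profile of strategies such that, after every sequence of earlier bookings, the agent who has to decide minimizes its cost, given the strategies of the later agents.
\end{definition}

To describe the subgames, fix $R>0$ such that $(ii)$ and $(iii)$ hold for all $z$ in $K_R=K+\overline B_R$, and put
\[
\Omega_j=\tfrac{n-j}{n}K+\overline B_R,\qquad 0\le j\le n.
\]
For a \emph{state} $x\in\Omega_j$, let $\cG_j(x)$ be the game in which $j$ agents book in turn and the load is $x$ plus $1/n$ times the sum of their timetables. We call $j$ the \emph{stage}, so that stages are counted from the end. The choice $a$ in $\cG_j(x)$ leads to $\cG_{j-1}(x+a/n)$, and the original game is $\cG_n(0)$. An \emph{outcome} of $\cG_j(x)$ is the load produced by one of its equilibria.

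A smooth function $u$ is of Gevrey order $\sigma\ge1$, written $u\in G^\sigma$, if on each compact set there is $M$ with $|D^ku|\le M^{k+1}(k!)^\sigma$ for all $k$. These classes increase with $\sigma$, and $G^1$ consists of the analytic functions. They are stable under products, differentiation and composition, and for $\sigma>1$ they contain monotone cut-off functions. The function equal to $e^{-\gamma/y}$ for $y>0$ and to $0$ for $y\le0$ belongs to $G^2$ (see \cite{Rod}). Finally, if the implicit function theorem applies to an equation of class $G^\sigma$, then the implicit function is of class $G^\sigma$ \cite{Kom}.

In the sequel, $c$ and $C$ are positive constants independent of $n$, of the stage and of the state. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and are uniform in the stage and the state.

\section{The backward induction with costs of Gevrey order less than two}\label{sec:gevrey}

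In this section $\ell$ and $f$ are of class $G^\sigma$ near $K$ and $K_R$ respectively, with $\sigma<2$. We may suppose that $\sigma>1$. For $z$ near $K_R$ and for a matrix $P$ near a small ball $\{|P|\le\pi_0\}$, the equation
\begin{equation}\label{foc}
\nabla\ell(a)+f(z)+P^{\top}Df(z)^{\top}a=0
\end{equation}
has a unique solution $a=\Phi(z,P)$ within a fixed small distance from $\alpha(z)$. The map $\Phi$ is of class $G^\sigma$, and $\Phi(z,0)=\alpha(z)$. Equation \eqref{foc} is the first order condition of an agent for whom the derivative of the final load with respect to its own timetable is $P$. This suggests the recursion
\begin{equation}\label{rec}
X_0(z)=z,\qquad \hat a_j(z)=\Phi\Big(z,\frac1nDX_{j-1}(z)^{-1}\Big),\qquad X_j=X_{j-1}-\frac1n\hat a_j,
\end{equation}
where $X_j(z)$ is meant to be the state from which $j$ agents produce the load $z$.

\begin{proposition}\label{prop:rec}
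For $n$ large and $j\le n$, the maps \eqref{rec} are well defined and smooth near $K_R$. On $K_R$ they satisfy
\begin{equation}\label{est}
\hat a_j=\alpha+O(1/n),\qquad DX_j=I-\tfrac jnD\alpha+o(1),\qquad D^2X_j=O(n^{\sigma-1}).
\end{equation}
In particular, $X_j(z)=z-\frac jn\alpha(z)+O(1/n)$.
\end{proposition}

\begin{proof}
{\it Step 1 (Taylor polynomials).} Choose $M$ such that the complexified multilinear maps $D^k\Phi$ have norm at most $M^{k+1}(k!)^\sigma$ on $K_R\times\{|P|\le\pi_0\}$. Put $r=n^{1-\sigma}/(4M)$. Since $1<\sigma<2$,
\begin{equation}\label{radius}
r\to0,\qquad \frac{nr}{\log n}\to\infty.
\end{equation}
Consider the Taylor polynomial of degree $n+2$ of $\Phi$ at a point of that set. For $k\le n$ we have $k!\le n^k$. Hence, on the complex ball of radius $2r$ about the point, the second derivative of the polynomial is bounded by
\begin{equation}\label{taylor}
\sum_{k=0}^nM^{k+3}\frac{((k+2)!)^\sigma}{k!}(2r)^k\le M^3\sum_{k=0}^n(k+2)^{2\sigma}\big(2Mrn^{\sigma-1}\big)^k\le C.
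\end{equation}

{\it Step 2 (induction).} Fix $\bar z\in K_R$. Let $B_j\subset\mathbb C^N$ be the open ball with centre $\bar z$ and radius $r(1-\frac j{2n})$, and let
\[
\Gamma=2\max\big\{|(I-sD\alpha(z))^{-1}|:s\in[0,1],\ z\in K_R\big\}.
\]
We claim that $X_j$ is defined near $\bar z$, and that there is a holomorphic map $Y_j$ on $B_j$ with the following two properties. It has the same Taylor expansion as $X_j$ at $\bar z$ up to order $n+2-j$. The inverse matrix $Q_j=(DY_j)^{-1}$ exists and satisfies $|Q_j|\le\Gamma$ on $B_j$.

For $j=0$ we take the identity. Suppose that the claim holds for all indices less than $j$. The matrix $P_j=Q_{j-1}(\bar z)/n=DX_{j-1}(\bar z)^{-1}/n$ is real and has norm at most $\Gamma/n$, so $X_j$ is defined near $\bar z$. Let $\Phi_j$ be the Taylor polynomial of degree $n+2$ of $\Phi$ at $(\bar z,P_j)$, and set
\[
Y_j(z)=Y_{j-1}(z)-\frac1n\Phi_j\Big(z,\frac1nQ_{j-1}(z)\Big).
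\]
The expansions of $Y_j$ and $X_j$ agree up to order $n+2-j$.

Let $z\in B_j$ and $1\le i\le j$. The point $(z,Q_{i-1}(z)/n)$ is within distance $r+2\Gamma/n\le2r$ of $(\bar z,P_i)$. By \eqref{taylor}, at this point $D_z\Phi_i=D\alpha(\bar z)+O(r)$ and $D_P\Phi_i=O(1)$. Cauchy's inequality on $B_{i-1}$ gives
\[
|DQ_{i-1}(z)|\le\frac{2n\Gamma}{r(j-i+1)}.
\]
Differentiating $Y_j(z)=z-\frac1n\sum_{i\le j}\Phi_i(z,Q_{i-1}(z)/n)$, we obtain
\begin{equation}\label{DY}
\Big|DY_j(z)-I+\frac jnD\alpha(\bar z)\Big|\le Cr+\frac C{n^2}\sum_{i=1}^j\frac{n}{r(j-i+1)}\le Cr+\frac{C\log n}{nr}.
\end{equation}
By \eqref{radius}, the right-hand side tends to zero uniformly in $j$ and $\bar z$. For $n$ large it follows that $|Q_j|\le\Gamma$ on $B_j$, and the claim is proved.

The first estimate in \eqref{est} follows from $|P_j|\le\Gamma/n$, and the second from \eqref{DY}. Cauchy's inequality for $DY_j$ gives $|D^2X_j(\bar z)|=|D^2Y_j(\bar z)|\le C/r$, which is the third.
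\end{proof}

\begin{proposition}\label{prop:regular}
For $n$ large, every game $\cG_j(x)$ has a unique equilibrium. Its outcome $\bar U_j(x)$ is smooth in $x$ and satisfies $X_j(\bar U_j(x))=x$. For $j\ge1$, the first agent minimizes
\[
F_{j,x}(a)=J\big(a,\bar U_{j-1}(x+a/n)\big),
\]
whose Hessian is $D^2\ell+O(1/n)$, and the minimizer is the interior point $\hat a_j(\bar U_j(x))$.
\end{proposition}

\begin{proof}
For $j=0$ we have $\bar U_0(x)=x$. Assume the statement for $j-1$. By \eqref{est}, $D\bar U_{j-1}=O(1)$ and $D^2\bar U_{j-1}=O(n)$. This gives the formula for the Hessian. Hence $F_{j,x}$ has a unique minimizer $a$, which depends continuously on $x$.

Put $z=\bar U_j(x)=\bar U_{j-1}(x+a/n)$. We have
\[
\nabla F_{j,x}(a)=\nabla\ell(a)-\nabla\ell(\alpha(z))+O(1/n),\qquad \nabla F_{j,x}(a)\cdot(\alpha(z)-a)\ge0.
\]
By $(i)$, $a=\alpha(z)+O(1/n)$, so $a$ is interior. It therefore solves \eqref{foc} with $P=DX_{j-1}(z)^{-1}/n$. Thus $a=\hat a_j(z)$ and $X_j(z)=x$. Finally, $\bar U_j$ is smooth, being a continuous right inverse of a local diffeomorphism.
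\end{proof}

\begin{theorem}\label{thm:conv}
Assume $(i)$--$(iii)$, and let $\ell,f$ be of class $G^\sigma$ near $K$ with $\sigma<2$. For $n$ large, the game with $n$ agents has a unique equilibrium. Its load, and the timetable of every agent, are at distance at most $C/n$ from $z^*$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:regular} with a small $R$, and let $z^n=\bar U_n(0)$. The timetables are $\hat a_j(z^n)=\alpha(z^n)+O(1/n)$. Averaging them gives $z^n=\alpha(z^n)+O(1/n)$, whence $\nabla\ell(z^n)+f(z^n)=O(1/n)$. We conclude by strong monotonicity.
\end{proof}

\section{On the possible limits in the case of one target}\label{sec:range}

From now on $N=1$ and $K=[a_-,a_+]$, so that $f'>0$, $\alpha'<0$ and $H'>0$. It is convenient to take $R=a_++1$. To allow this, we replace $f'$ by $\chi f'+(1-\chi)\eta$, where $\eta>0$ is small and $\chi$ is a cut-off equal to $1$ near $K$ and supported in a small neighbourhood of $K$. This does not change $f$ on $K$, and it can be done within any class $G^\sigma$ with $\sigma>1$.

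We shall also need \emph{modified problems}. In these, $f$ is replaced by a continuous strictly increasing function $\tilde f$ on $K_R$, and the agent deciding at stage $j$ chooses in an interval $K_j=[a_-,A_j]\subset K$. We write $\tilde J(a,z)=\ell(a)+a\tilde f(z)$, which is strictly increasing in $z$. The next two lemmas hold for every modified problem, including the original one.

\begin{lemma}\label{lem:order}
If $x<x'$, and $z,z'$ are outcomes of $\cG_j(x)$ and $\cG_j(x')$ respectively, then $z\le z'$.
\end{lemma}

\begin{proof}
We argue by induction, the case $j=0$ being clear. Let $a,a'$ be the first choices in the two equilibria, put $h=n(x'-x)>0$, and suppose that $z>z'$. The induction hypothesis gives $x+a/n\ge x'+a'/n$, that is $a\ge a'+h$.

From $x$, the choices slightly smaller than $a'+h$ are admissible and lead to outcomes at most $z'$. Hence $\tilde J(a,z)\le\tilde J(a'+h,z')$. This excludes $a=a'+h$. Therefore, from $x'$, the choices slightly smaller than $a-h$ are admissible, and they lead to outcomes at most $z$. Hence $\tilde J(a',z')\le\tilde J(a-h,z)$. Adding the two inequalities,
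\[
\ell(a)-\ell(a-h)+h\tilde f(z)\le\ell(a'+h)-\ell(a')+h\tilde f(z').
\]
This contradicts the convexity of $\ell$ and the strict monotonicity of $\tilde f$.
\end{proof}

\begin{lemma}\label{lem:lowest}
Set $U_0(x)=x$ and, for $j\ge1$,
\[
V_j(x)=\min_{a\in K_j}\tilde J\big(a,U_{j-1}(x+a/n)\big),\qquad U_j(x)=U_{j-1}\big(x+a_j(x)/n\big),
\]
where $a_j(x)$ is the least minimizer. These functions are well defined, and the choices $a_j(\cdot)$ form an equilibrium. Moreover, $U_j$ and $V_j$ are non-decreasing and lower semicontinuous.
\end{lemma}

\begin{proof}
If $U_{j-1}$ is non-decreasing and lower semicontinuous, then the least minimizer exists and $V_j$ has the same two properties. By construction $U_j(x)$ is an outcome, so $U_j$ is non-decreasing by Lemma \ref{lem:order}. It remains to prove that it is left-continuous. Let $x_k\uparrow x$ and, along a subsequence, $a_j(x_k)\to a$. By lower semicontinuity,
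\[
\tilde J\big(a,U_{j-1}(x+a/n)\big)\le\liminf_kV_j(x_k)\le V_j(x),
\]
so $a$ is a minimizer at $x$. Therefore $U_j(x)\le U_{j-1}(x+a/n)\le\liminf_kU_j(x_k)$.
\end{proof}

For $z<\zeta$ in $K_R$ we define
\[
\beta(z,\zeta)=\min\{b\in K:J(b,z)\le H(\zeta)\},\qquad g(z,\zeta)=\alpha(\zeta)-\beta(z,\zeta).
\]
Thus $\beta(z,\zeta)$ is the shortest sojourn that an agent accepts in order to have the load $z$ instead of $\zeta$. Since $J(\cdot,z)$ is convex and $J(\alpha(\zeta),z)<H(\zeta)$, both functions are continuous. From $(iii)$ and the inequality $J(\alpha(\zeta)-u,z)\le H(\zeta)+Cu^2-c(\zeta-z)$ we get
\begin{equation}\label{sqrt}
g(z,\zeta)\ge c\sqrt{\zeta-z}.
\end{equation}
Hence, for $z\in[a_-,z^*[$, $\zeta\ge z$ and $s\ge0$, we can set
\[
E_z(\zeta)=\exp\Big(\int_\zeta^{z^*}\frac{|\alpha'(\xi)|}{g(z,\xi)}\,d\xi\Big),\qquad
\Theta_z(s,\zeta)=sE_z(\zeta)+\int_\zeta^{z^*}\frac{E_z(\xi)}{g(z,\xi)}\,d\xi,
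\]
and
\begin{equation}\label{S}
S(z)=\Theta_z(0,z)=\int_z^{z^*}\frac{E_z(\xi)}{g(z,\xi)}\,d\xi.
\end{equation}
The function $\Theta_z$ is continuous and $\Theta_z(s,z^*)=s$. For $\zeta>z$ it is $C^1$, with
\begin{equation}\label{Theta}
\partial_s\Theta_z=E_z>0,\qquad \partial_\zeta\Theta_z=-E_z\,\frac{1-s\alpha'(\zeta)}{g(z,\zeta)}<0.
\end{equation}
Therefore $S(z)$ is the time needed to go from $z$ to $z^*$ by the solution of
\[
\frac{d\zeta}{ds}=\frac{g(z,\zeta)}{1-s\alpha'(\zeta)}
\]
which leaves $z$ at $s=0$. It involves $f$ only on $[z,z^*]$. By \eqref{sqrt}, $S(z)\le C\sqrt{z^*-z}$, so $S<1$ on an interval to the left of $z^*$.

\begin{theorem}\label{thm:range}
Let $N=1$ and assume $(i)$--$(iii)$. For every $n$ there is an equilibrium. If $z$ is a limit point of equilibrium loads as $n\to\infty$, then either $z=z^*$, or $z<z^*$ and $S(z)\le1$.
\end{theorem}

\begin{proof}
Existence is given by Lemma \ref{lem:lowest}. In an equilibrium of $\cG_j(x)$ with outcome $y$, no agent chooses $a>\alpha(y)$. Indeed, by Lemma \ref{lem:order}, the choice $\alpha(y)$ would then cost at most $H(y)<J(a,y)$. Hence $y-\frac jn\alpha(y)\le x$.

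For $x\in\frac{n-j}nK$, let $Z_j(x)\in K$ be the unique solution of $Z-\frac jn\alpha(Z)=x$. We have just shown that every outcome of $\cG_j(x)$ is at most $Z_j(x)$. The choice $\alpha(Z_j(x))$ leads to a state at which $Z_{j-1}$ equals $Z_j(x)$. Thus the first agent pays at most $H(Z_j(x))$ in equilibrium.

Consider an equilibrium of $\cG_n(0)$ with load $z^n$. Let $x_j$ and $b_j$ be the state and the choice at stage $j$, and put $\zeta_j=Z_j(x_j)$. Then $\zeta_j\ge z^n$, $\zeta_0=z^n$ and $\zeta_n=z^*$. In particular $z\le z^*$. If $\zeta_j>z^n$, the bound on the cost gives $b_j\ge\beta(z^n,\zeta_j)$. From $x_{j-1}=x_j+b_j/n$ we also obtain
\[
\Big(1-\frac{j-1}n\alpha'(\xi_j)\Big)(\zeta_j-\zeta_{j-1})=\frac{\alpha(\zeta_j)-b_j}n
\]
for some $\xi_j$ between $\zeta_{j-1}$ and $\zeta_j$.

Suppose that $z^n\to z<z^*$ along a subsequence. The linear interpolations of $j/n\mapsto\zeta_j$ are equi-Lipschitz. Any uniform limit $\zeta$ satisfies $\zeta\ge z$, $\zeta(0)=z$, $\zeta(1)=z^*$ and
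\[
\zeta'(s)\le\frac{g(z,\zeta(s))}{1-s\alpha'(\zeta(s))}\qquad\text{for almost every $s$ with }\zeta(s)>z.
\]
Let $\bar s$ be the last time at which $\zeta=z$. By \eqref{Theta}, $\Theta_z(s,\zeta(s))$ is non-decreasing on $[\bar s,1]$. Hence $S(z)\le\Theta_z(\bar s,z)\le\Theta_z(1,z^*)=1$.
\end{proof}

\section{The modified problem}\label{sec:modified}

We fix a \emph{reference problem} with $N=1$ and $\ell,f\in G^\sigma$, $1<\sigma<2$, and a point $z_0\in[a_-,z^*[$. We use $X_j,\hat a_j,\bar U_j$ and $\bar V_j(x)=\min_KF_{j,x}$ for the reference problem, and the functions $U_j,V_j$ of Lemma \ref{lem:lowest} for a modified one. The number $n$ is always large.

We call $\bar U_j(x)$ the \emph{level} of the state $x$ at stage $j$. By \eqref{est}, $\frac12\le X_j'\le C$. Since $\bar U_j(x)\in x+\frac jnK$ and $R=a_++1$, every $\zeta\in[a_--1,a_++1]$ is the level of exactly one state, namely $X_j(\zeta)$.

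An agent at level $\zeta'$ can pass a lower level $\zeta$ to its successor by choosing
\[
b=\hat a_j(\zeta')-n\big(X_{j-1}(\zeta')-X_{j-1}(\zeta)\big).
\]
If $0\le\zeta'-\zeta\le c/n$ with $c$ small, then $b\in[a_-,\hat a_j(\zeta')]$. Since $F_{j,x}$ has a bounded second derivative and an interior minimum,
\begin{equation}\label{steer}
J(b,\zeta)\le\bar V_j(X_j(\zeta'))+Cn^2(\zeta'-\zeta)^2.
\end{equation}

\begin{definition}
Let $\kappa_n\to z_0$. A modified problem with $n$ agents agrees with the reference problem above $\kappa_n$ if $\tilde f(\zeta)=f(\zeta)$ and $\hat a_j(\zeta)\le A_j$ for all $j$ and all $\zeta\ge\kappa_n$ in $K_R$. In this case, a level $\zeta$ is captured at stage $j$ if $U_j(X_j(\zeta))\le\kappa_n$.
\end{definition}

Throughout this section we consider problems of this kind. Since $U_j$ is non-decreasing, the levels below a captured one are captured too.

\begin{lemma}\label{lem:dich}
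For every $j\ge1$ and $x\in\Omega_j$, either $U_j(x)\le\kappa_n$, or $U_j(x)=\bar U_j(x)$ and $V_j(x)=\bar V_j(x)$. In particular, if $V_j(x)<\bar V_j(x)$, then the level of $x$ is captured.
\end{lemma}

\begin{proof}
We argue by induction, starting from $U_0=\bar U_0$. Let $x$ have level $\zeta\ge\kappa_n$. The choice $\hat a_j(\zeta)$ is admissible and leads to a state of level $\zeta$, where $U_{j-1}\le\zeta$. Hence $V_j(x)\le J(\hat a_j(\zeta),\zeta)=\bar V_j(x)$.

If $U_j(x)>\kappa_n$, the induction hypothesis gives $U_j(x)=\bar U_{j-1}(x+a_j(x)/n)$, and so $V_j(x)=F_{j,x}(a_j(x))$. Since $F_{j,x}$ has a unique minimizer, $a_j(x)=\hat a_j(\zeta)$, and the second alternative holds.

In particular the level $\kappa_n$ is captured, and hence so are all the lower ones.
\end{proof}

\subsection{Growth of a discontinuity}
By Lemma \ref{lem:dich}, $U_j$ jumps at the highest captured level as soon as this level exceeds $\kappa_n$. We show that a very small jump is enough.

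\begin{lemma}\label{lem:growth}
Let $S(z_0)<1$. There is $s_0\in\,]0,1[$, depending only on the reference problem and on $z_0$, with the following property. If for all large $n$ the level $\kappa_n+n^{-4}$ is captured at some stage $j\le s_0n$, then for all large $n$ every outcome of the modified game $\cG_n(0)$ is at most $\kappa_n$.
\end{lemma}

\begin{proof}
{\it Step 1 (small jumps).} Let $\zeta=\kappa_n+\Delta$, with $0<\Delta\le\frac12$, be captured at stage $j-1$. Put $\zeta'=\zeta+c_1\sqrt\Delta/n$ and $x=X_j(\zeta')$. With $b$ as in \eqref{steer},
\[
V_j(x)\le J(b,\kappa_n)\le J(b,\zeta)-c\Delta\le\bar V_j(x)+Cc_1^2\Delta-c\Delta.
\]
We fix $c_1>0$ so small that the last expression is less than $\bar V_j(x)$. Then $\zeta'$ is captured at stage $j$.

Write $\Theta=\Theta_{z_0}$. Since $\Theta(0,z_0)<1$, we can fix small $s_0,\eta>0$ such that $z_0+\eta<z^*$ and
\[
\Theta(s_1,z_0+\eta)<1,\qquad\text{where } s_1=s_0+5\sqrt\eta/c_1<1.
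\]
The map $\Delta\mapsto\Delta+c_1\sqrt\Delta/n$ at least doubles $\Delta$ while $\sqrt\Delta\le c_1/n$. Afterwards it increases $\sqrt\Delta$ by at least $c_1/(3n)$. Starting from $n^{-4}$, it therefore exceeds $2\eta$ in at most $5\sqrt\eta\,n/c_1$ steps. Hence $z_0+\eta$ is captured at some stage $j_1\le s_1n$.

{\it Step 2 (jumps of order one).} Since $\Theta(1,z^*)=1$, we can fix $z_1\in\,]z^*,a_+[$ with
\begin{equation}\label{z1}
\Theta(1,z_1)>\Theta(s_1,z_0+\eta).
\end{equation}
Let $\zeta\in[z_0+\eta,z_1]$ be captured at stage $j-1$, and put $b=\beta(\kappa_n,\zeta)$. By \eqref{est} and \eqref{sqrt}, $b<\hat a_j(\zeta)$, so $b$ is admissible. By \eqref{est} again, the state
\[
x=X_{j-1}(\zeta)-\frac bn=X_j(\zeta)+\frac{\hat a_j(\zeta)-b}n
\]
has level
\begin{equation}\label{euler}
\zeta'=\zeta+\frac1n\Big(\frac{g(z_0,\zeta)}{1-\frac jn\alpha'(\zeta)}+o(1)\Big)>\zeta.
\end{equation}
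This level is captured at stage $j$, because
\[
V_j(x)\le J(b,\kappa_n)\le H(\zeta)<H(\zeta')\le\bar V_j(x).
\]
By \eqref{Theta} and \eqref{euler}, $\Theta(\frac jn,\zeta')=\Theta(\frac{j-1}n,\zeta)+o(1/n)$.

We iterate this construction from the level $z_0+\eta$ at stage $j_1$. If the levels did not exceed $z_1$ by stage $n$, we would get $\Theta(1,z_1)\le\Theta(s_1,z_0+\eta)+o(1)$, contrary to \eqref{z1}. Hence $z_1$ is captured at some stage. By \eqref{euler} with $\zeta=z_1$, it remains captured up to stage $n$.

Finally, $X_n(z_1)=z_1-\alpha(z_1)+O(1/n)>0$. By Lemma \ref{lem:order}, every outcome of $\cG_n(0)$ is at most $U_n(X_n(z_1))\le\kappa_n$.
\end{proof}

\subsection{Formation of a discontinuity}
For $\ep,\gamma\in\,]0,1]$ we consider the modified problem with $K_j=K$ and
\begin{equation}\label{pert}
\tilde f=f-\psi,\qquad
\psi(z)=\begin{cases}\ep\exp\big(-\gamma/(z_0-z)\big),&z<z_0,\\0,&z\ge z_0.\end{cases}
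\end{equation}
It agrees with the reference problem above $\kappa_n=z_0$. We have no control on the regularity of $U_j$ below $z_0$. We therefore measure the perturbation by a weighted maximum and argue only at a maximum point.

\begin{lemma}\label{lem:seed}
There is $C_0>0$, depending only on the reference problem, with the following property. If $C_0\sqrt\gamma\le1$, then for all large $n$ the level $z_0+n^{-4}$ is captured at some stage $j\le C_0\sqrt\gamma\,n$.
\end{lemma}

\begin{proof}
On $\Omega_j$ we define
\[
d_j=f\circ\bar U_j-\tilde f\circ U_j,\qquad \delta_j=\bar V_j-V_j,\qquad W_j=\exp\big(n^2(\bar U_j-z_0)\big),
\]
where $\delta_j$ is used only for $j\ge1$. The functions $d_j$ and $\delta_j$ are upper semicontinuous, and they are bounded by a constant depending only on the reference problem. Put
\[
m_j=\max_{\Omega_j}d_jW_j,\qquad \mu_j=\max_{\Omega_j}\delta_jW_j.
\]
Since $d_0=\psi$, evaluation at $z_0-\sqrt\gamma/n$ gives
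\begin{equation}\label{m0}
m_0\ge\ep e^{-2\sqrt\gamma\,n}.
\end{equation}

Suppose that the level $z_0+n^{-4}$ is not captured at any of the stages $0,\dots,j$. By Lemma \ref{lem:dich}, for $i\le j$ the functions $d_i$ and $\delta_i$ vanish at that level and above it. This has two consequences. First, $m_j\le C$. Second, by \eqref{m0}, every point at which $d_iW_i$ or $\delta_iW_i$ is at least $\min\{1,a_-\}\,m_0$ has level $z_0+O(1/n)$.

We show that, if moreover $m_{j-1}\ge m_0$, then
\begin{equation}\label{amplify}
m_j\ge(1+\theta/2)\,m_{j-1},
\end{equation}
where $\theta\in\,]0,1]$ depends only on the reference problem.

{\it Step 1 (from prices to values).} Let $y$ be a maximum point of $d_{j-1}W_{j-1}$, and let $\zeta=z_0+O(1/n)$ be its level. From $X_j(\zeta)$, the choice $\hat a_j(\zeta)$ leads to $y$. Hence $\delta_j(X_j(\zeta))\ge\hat a_j(\zeta)d_{j-1}(y)$. The two points have the same weight, and so
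\begin{equation}\label{stepone}
\mu_j\ge\hat a_j(\zeta)\,m_{j-1}=\big(\alpha(z_0)+O(1/n)\big)m_{j-1}.
\end{equation}

{\it Step 2 (from values to prices).} Let $x$ be a maximum point of $\delta_jW_j$. Its level is $z_0+O(1/n)$, so $x$ is interior to $\Omega_j$. Write
\[
a=a_j(x),\quad \bar a=\hat a_j(\bar U_j(x)),\quad w=\tilde f(U_j(x)),\quad \bar w=f(\bar U_j(x)),
\]
and $\delta=\delta_j(x)>0$, $d=d_j(x)=\bar w-w$. The first order condition and the envelope formula for the reference problem give
\begin{equation}\label{q}
q:=-\ell'(\bar a)-\bar w=\frac1n\bar V_j'(x)=\frac{\bar a}nf'(\bar U_j(x))\,\bar U_{j-1}'\Big(x+\frac{\bar a}n\Big)\ge\frac cn.
\end{equation}
By the definition of $\delta$ and the convexity of $\ell$,
\begin{equation}\label{identity}
ad=\delta+\Lambda,\qquad \Lambda:=\ell(a)+a\bar w-\ell(\bar a)-\bar a\bar w\ge q(\bar a-a).
\end{equation}
We claim that
\begin{equation}\label{gain}
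\bar ad\ge(1+\theta)\delta.
\end{equation}
We may assume that $\bar ad<2\delta$. By \eqref{identity}, it is enough to prove that $a\le\bar a$ and $\Lambda\ge c\delta$.

If $a=a_-$, then $\Lambda\ge c$, because $\bar a$ is within $O(1/n)$ of the minimizer of $b\mapsto\ell(b)+b\bar w$, which is uniformly interior. Since $\delta$ is bounded, the claim follows.

If $a>a_-$, then for small $h>0$ the choice $a-nh$ is admissible from $x+h$. It leads to the same state as the choice $a$ from $x$. By the maximality of $x$,
\[
\bar V_j(x+h)-\ell(a-nh)-(a-nh)w\le\delta_j(x+h)\le\delta\,\frac{W_j(x)}{W_j(x+h)}.
\]
The two outer members are differentiable in $h$ and equal at $h=0$. Comparing their derivatives and using \eqref{q}, we obtain
\[
\ell'(\bar a)-\ell'(a)+d\ge n\bar U_j'(x)\,\delta\ge cn\delta.
\]
Since $d<2\delta/a_-$ and $n$ is large, it follows that $\bar a-a\ge cn\delta$, with a smaller $c$. By \eqref{q} and \eqref{identity}, $\Lambda\ge c\delta$. This proves \eqref{gain}.

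Consequently $m_j\ge dW_j(x)\ge(1+\theta)\mu_j/\bar a$. Since $\bar a=\alpha(z_0)+O(1/n)$, this and \eqref{stepone} give \eqref{amplify}.

{\it Step 3 (conclusion).} By induction, as long as the level $z_0+n^{-4}$ has not been captured, we have
\[
(1+\theta/2)^j\,\ep e^{-2\sqrt\gamma\,n}\le m_j\le C.
\]
With $C_0=3/\log(1+\theta/2)$, this is false for $j=\lfloor C_0\sqrt\gamma\,n\rfloor$ and $n$ large.
\end{proof}

\section{On the limit $n\to\infty$ and the failure of the mean-field approximation}\label{sec:limit}

We can now identify the limit of the perturbed problem.

\begin{theorem}\label{thm:main}
Let $N=1$, assume $(i)$--$(iii)$, and let $\ell,f$ be of class $G^\sigma$ near $K$ with $\sigma<2$. Let $z_0\in[a_-,z^*[$, and let $S$ be as in \eqref{S}. There are $\ep_0,\gamma_0>0$ such that the following holds for all $\ep\in\,]0,\ep_0]$ and $\gamma\in\,]0,\gamma_0]$.

The costs $(\ell,\tilde f)$ given by \eqref{pert} are of class $G^2$, satisfy $(i)$--$(iii)$, and have $z^*$ as their unique mean-field equilibrium. If $z^n$ is the load of any equilibrium of the game with $n$ agents and costs $(\ell,\tilde f)$, then
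\[
\lim_{n\to\infty}z^n=\begin{cases}z_0&\text{if }S(z_0)<1,\\z^*&\text{if }S(z_0)>1.\end{cases}
\]
\end{theorem}

\begin{proof}
We may suppose that $\sigma>1$. Choose $\ep_0\le1$ such that $f-\ep_0$ satisfies $(iii)$ on $K_R$. Then so does every function between $f-\ep_0$ and $f$. Since $\psi$ is non-increasing, of class $G^2$, and zero near $z^*$, the assertions on $(\ell,\tilde f)$ follow.

{\it Step 1 (lower bound).} We prove that $\liminf z^n\ge z_0$. Fix $\eta\in\,]0,\frac12[$. Let $\chi\in G^\sigma$ be non-increasing, equal to $1$ for $z\le z_0-\eta$ and to $0$ for $z\ge z_0-\eta/2$. Since $\psi$ is analytic for $z<z_0$, the function $f-\chi\psi$ is of class $G^\sigma$. It also satisfies $(ii)$ and $(iii)$, so Section \ref{sec:gevrey} applies to it. We mark the corresponding objects with a superscript $\eta$.

Put $\lambda_j=z_0-\eta-Lj/n^2$, with $L$ to be chosen. We claim that
\begin{equation}\label{left}
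U_j(x)=\bar U_j^\eta(x)\qquad\text{whenever }\bar U_j^\eta(x)\le\lambda_j.
\end{equation}
This is clear for $j=0$. Assume it for $j-1$, let $\zeta=\bar U_j^\eta(x)\le\lambda_j$, and set $b=n(X_{j-1}^\eta(\lambda_{j-1})-x)$. By \eqref{est}, if $L$ is a sufficiently large constant,
\[
b\ge\hat a_j^\eta(\zeta)+\frac L{2n}\ge\alpha^\eta(\zeta)\ge\alpha^\eta(\lambda_{j-1}).
\]
A choice $a\le b$ has the same outcome and the same cost in the two problems. A choice $a>b$ has an outcome at least $\lambda_{j-1}$, because $U_{j-1}$ is non-decreasing. Its cost is therefore at least $\tilde J(a,\lambda_{j-1})>\tilde J(b,\lambda_{j-1})$, and the latter is the cost of $b$. Hence $a_j(x)=\hat a_j^\eta(\zeta)$, and \eqref{left} follows.

For large $n$ we have $z_0-2\eta\le\lambda_n$. Moreover $X_n^\eta(z_0-2\eta)<0$, because $\alpha^\eta(z_0-2\eta)>z^*$. By \eqref{left} and Lemma \ref{lem:order}, $z^n\ge z_0-2\eta$. Since $\eta$ is arbitrary, the lower bound is proved.

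{\it Step 2 (the case $S(z_0)<1$).} Take $\gamma_0=\min\{1,(s_0/C_0)^2\}$. Lemmas \ref{lem:seed} and \ref{lem:growth} give $z^n\le z_0$ for large $n$. Hence $z^n\to z_0$.

{\it Step 3 (the case $S(z_0)>1$).} Take $\gamma_0=1$. If $U_n(0)\le z_0$ for infinitely many $n$, then by Step 1 the point $z_0$ is a limit of equilibrium loads. This contradicts Theorem \ref{thm:range}, since $S(z_0)$ is the same for $f$ and $\tilde f$. Hence $U_n(0)>z_0$ for large $n$. By lower semicontinuity and Lemma \ref{lem:dich}, $U_n=\bar U_n$ near $0$. Lemma \ref{lem:order} then gives $z^n=\bar U_n(0)$, which tends to $z^*$.
\end{proof}

\begin{remark}
Points with $S(z_0)<1$ always exist. Thus, for one target, the equilibrium loads converge to the mean-field equilibrium for all costs of class $G^\sigma$ satisfying $(i)$--$(iii)$ if and only if $\sigma<2$. We do not decide the borderline case $S(z_0)=1$.
\end{remark}

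\subsection{The general case: smooth costs}
Let $\mathcal X$ be the set of pairs $(\ell,f)\in C^\infty(K)^2$ satisfying $(i)$--$(iii)$. It is an open subset of a Fr\'echet space, and hence a Baire space.

\begin{theorem}\label{thm:generic}
Let $N=1$. For all costs in a residual subset of $\mathcal X$, every sequence $(z^n)$ of equilibrium loads accumulates at every $z_0\in[a_-,z^*[$ with $S(z_0)<1$. In particular, no such sequence converges.
\end{theorem}

\begin{proof}
Fix $n$ and consider states $x\in\frac{n-j}nK$. A load $z$ is an outcome of $\cG_j(x)$ if and only if it is an outcome of $\cG_{j-1}(x+a/n)$ for some $a\in K$ with the following property: for each $b\in K$, some outcome $z'$ of $\cG_{j-1}(x+b/n)$ satisfies $J(a,z)\le J(b,z')$. By compactness and induction on $j$, the set of $(\ell,f,x,z)$ for which $z$ is an outcome is therefore closed.

For an open interval $I$ with rational endpoints and an integer $m$, let $O_{I,m}\subset\mathcal X$ consist of the costs for which, for some $n\ge m$, all outcomes of $\cG_n(0)$ lie in $I$. By the previous paragraph this set is open. Removing the boundaries of all the sets $O_{I,m}$ leaves a residual subset of $\mathcal X$.

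Let $(\ell,f)$ belong to this subset, and let $z_0\in I$ satisfy $S(z_0)<1$. Approximate $(\ell,f)$ by pairs of polynomials. The constant in \eqref{sqrt} is uniform along the approximation, so by dominated convergence these pairs eventually satisfy $S(z_0)<1$. By Theorem \ref{thm:main}, with $\gamma$ fixed and $\ep\to0$, each of them is a limit of elements of $O_{I,m}$. Thus $(\ell,f)$ lies in the closure of $O_{I,m}$, and hence in $O_{I,m}$. Since $I\ni z_0$ and $m$ are arbitrary, the conclusion follows.
\end{proof}

\subsection{On the role of the final time}\label{sec:horizon}
We now require, as in \cite{BM}, that every switch take place by the time $T$. An agent entering at $t\in[0,1]$ must then choose $a\le T-t$, and the mean-field equilibrium condition becomes
\[
z=\int_0^1\min\{\alpha(z),T-t\}\,dt.
\]
If $T>1+z^*$, its unique solution is still $z^*$, and all the agents leave strictly before $T$. In the finite game, however, this inactive constraint creates a discontinuity.

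\begin{theorem}\label{thm:horizon}
Let $N=1$, assume $(i)$--$(iii)$, and let $\ell,f$ be of class $G^\sigma$ near $K$ with $\sigma<2$. Let $T=1+\alpha(z_0)$, where $z_0\in[a_-,z^*[$ and $S(z_0)<1$; this covers all $T>1+z^*$ sufficiently close to $1+z^*$. Then the game with final time $T$ has an equilibrium for every $n$, and every sequence of equilibrium loads satisfies
\[
\limsup_{n\to\infty}z^n\le z_0<z^*.
\]
\end{theorem}

\begin{proof}
This is the modified problem with $\tilde f=f$ and
\[
A_j=\min\Big\{a_+,\ \alpha(z_0)+\frac{j-1}n\Big\},
\]
so existence follows from Lemma \ref{lem:lowest}. The functions $\hat a_1=\Phi(\cdot,1/n)$ converge to $\alpha$ in $C^1(K_R)$. Hence $\hat a_1'\le-c$, and there is $\kappa_n\to z_0$ with $\hat a_1(\kappa_n)=A_1$. For $j\ge2$ and $n$ large, \eqref{rec} and \eqref{est} give
\[
|\hat a_j-\hat a_1|\le\frac Cn|X_{j-1}'-1|\le\frac Cn\Big(\frac{j-1}n+o(1)\Big)\le\frac{j-1}n.
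\]
Thus the problem agrees with the reference problem above $\kappa_n$.

Let $u=n^{-4}$. At stage $1$ and level $\kappa_n-u$, the cost is convex in $a$, and its minimizer on $K$ is at least $A_1+cu$. The last agent therefore chooses $A_1$, and the load is at most $\kappa_n-u-cu/n$. At stage $2$, the agent at the state $x=X_2(\kappa_n+u)$ can pass on the level $\kappa_n-u$. By \eqref{steer},
\[
V_2(x)\le\bar V_2(x)+Cn^2u^2-\frac{cu}n=\bar V_2(x)+Cn^{-6}-cn^{-5}<\bar V_2(x).
\]
Hence $\kappa_n+n^{-4}$ is captured at stage $2$, and we conclude by Lemma \ref{lem:growth}.
\end{proof}

\appendix
\section{On the size of the deviation}\label{app}

Let $K=[1,3]$, $\ell(a)=(a-3)^2$ and $f(z)=z$. Then $(i)$--$(iii)$ hold, with
\[
\alpha(z)=3-\frac z2,\qquad z^*=2,\qquad J(a,z)=H(z)+(a-\alpha(z))^2.
\]
Let $\frac74\le z_0<\zeta\le2$ and $\Delta=\zeta-z_0$. Since $H'=\alpha\ge2$ on $[1,2]$, the choice $b=\alpha(z_0)-\sqrt{2\Delta}\in K$ satisfies $J(b,z_0)\le H(\zeta)$. Hence $g(z_0,\zeta)\ge\sqrt{2\Delta}-\Delta/2$, and
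\[
\int_{z_0}^2\frac{d\zeta}{g(z_0,\zeta)}\le\int_0^{1/4}\frac{d\Delta}{\sqrt{2\Delta}-\Delta/2}=4\log\frac{\sqrt2}{\sqrt2-1/4}.
\]
Since $|\alpha'|=\frac12$, we obtain
\[
S(z_0)=2\big(E_{z_0}(z_0)-1\big)\le\frac4{(\sqrt2-1/4)^2}-2<0.96.
\]
By Theorem \ref{thm:main}, every $z_0\in[\frac74,2[$ is the limit of all the equilibrium loads after an arbitrarily small perturbation of $f$. For comparison, the cooperative load, which minimizes $J(z,z)$, is $\frac32$. By Theorem \ref{thm:horizon}, the mean-field limit of the unperturbed quadratic game fails for every final time $T\in\,]3,\frac{25}8]$.

\end{document}
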